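# Multigraph Edge Coloring up to the Goldberg–Seymour Bound: A Near-Linear Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

For every constant $\epsilon>0$ we give a deterministic algorithm that edge colors a multigraph of maximum degree $\Delta$ and chromatic index $\chi'$ with at most $\max\{\lfloor(1+\epsilon)\Delta\rfloor+1,\chi'\}$ colors in time $\mathcal O(|E|\log|V|)$. The scheme of Sanders and Steurer has an additive term of order $1/\epsilon$ and takes time $\mathcal O(|E|(|V|+\Delta))$. Our additive term 1 is best possible unless P = NP, and the coloring is optimal whenever $\chi'>(1+\epsilon)\Delta$. For bounded degree, we attain the Goldberg–Seymour bound in time $\mathcal O(|V|\log|V|)$. The hidden constants depend on $\epsilon$ or on the degree bound, and they are not explicit.

## 1 Introduction

An edge coloring of a loopless multigraph $G=(V,E)$ partitions its edges into matchings. The least possible number $\chi'$ of matchings satisfies

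$$\chi'\ge\Delta:=\max_{v\in V}\deg(v),\tag{1.1}$$

$$\chi'\ge\Gamma:=\max_{Y\subseteq V,\ |Y|\ge3\text{ odd}}\frac{2|E(Y)|}{|Y|-1},\tag{1.2}$$

where $E(Y)$ is the set of edges with both ends in $Y$. The fractional chromatic index is $\widetilde\chi'=\max\{\Delta,\Gamma\}$ [8]. Computing $\chi'$ is NP-hard already for cubic graphs [11].

Nishizeki and Kashiwagi [14] use $1.1\chi'+0.8$ colors in time $\mathcal O(|E|(|V|+\Delta))$. Within the same time bound, Sanders and Steurer [16] use $\max\{\lfloor(1+\epsilon)\Delta\rfloor+1/\epsilon,\ \widetilde\chi'+3/\epsilon\}$ colors for any constant $\epsilon$. They also reach $\widetilde\chi'+\sqrt{4.5\widetilde\chi'}$ in time polynomial in $|V|$ and $\log\mu$, where $\mu$ is the largest edge multiplicity.

Chen, Jing and Zang [5] later proved the Goldberg–Seymour conjecture $\chi'\le\max\{\Delta+1,\lceil\Gamma\rceil\}$. Jing [12] gives a polynomial algorithm for this bound. Chen, Hao, Yu and Zang [3] state the running time $\mathcal O(|V|^5|E|^3)$, which is $\mathcal O(|V|^8)$ for bounded degree.

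We prove two results, both by deterministic algorithms.

- For bounded degree, a coloring with at most $\max\{\Delta+1,\lceil\Gamma\rceil\}$ colors can be found in time $\mathcal O(|V|\log|V|)$ (Theorem 2.1).
- For arbitrary degree and constant $\epsilon>0$, a coloring with at most $\max\{\lfloor(1+\epsilon)\Delta\rfloor+1,\lceil\Gamma\rceil\}$ colors can be found in time $\mathcal O(|E|\log|V|)$. With binary multiplicities, $\mathcal O(|V|^2\log|V|)$ arithmetic operations suffice (Theorem 3.1).

The second result improves both the guarantee and the running time of the scheme in [16]. The slower algorithms of [3, 12] still guarantee fewer colors when $\Delta\ge1/\epsilon$ and $\lceil\Gamma\rceil\le(1+\epsilon)\Delta$.

Coloring edges one at a time is slow because each edge may require recoloring paths that run through the whole graph. We let all uncolored edges recolor simultaneously. For this, an edge must succeed after a bounded number of steps, even if the others change the coloring outside a bounded neighborhood of it. We do not know how to derive this from the Goldberg–Seymour theorem as a black box. We therefore give a self-contained proof of a recoloring version that also holds in infinite graphs, and then localize it.

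Section 2 treats bounded degree. Section 3 reduces the general case to it, and Section 4 lists open problems.

**Related Work.** Near-linear time algorithms are known for weaker bounds. Assadi et al. [1] give a randomized one for $\Delta+\mu$ colors, and Dhawan [7] treats the bounds $\Delta+\mu$ and $\lfloor3\Delta/2\rfloor$ for bounded degree. These bounds can exceed $\chi'$ by a factor $3/2$.

We borrow several ideas. Lemma 2.3 adapts the arguments of Kierstead [13] and Tashkinov [19]; see also [18]. Lemmas 2.2 and 2.4 are versions of the exit path and interchangeability arguments in [2–6, 12, 17]. Reserving two colors for each connecting color, and branching at a last defective node, come from [4, 5]. The additional ingredient here is a family of node sets, called hulls, that is closed under union. It replaces the long stability arguments of those proofs. Lemma 2.6 builds on the missing color move of [16]. Recoloring many paths of one color pair at once goes back to [10]. Section 3 uses contraction of dense odd sets, in the spirit of Plantholt [15], and Euler partitions [9].

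## 2 An Algorithm for Bounded Degree

We begin with an outline. Sections 2.1–2.4 show that a single uncolored edge can be colored after finitely many recoloring steps. If it cannot, we grow a tree around it and enclose the tree in a *hull*. The color classes that are not near-perfect matchings of the hull have all their uncovered nodes in the tree. An induction pushes these nodes back to the root, which yields a set violating (1.2).

Section 2.5 shows that long alternating paths can be cut without disturbing a given neighborhood. This turns any finite recoloring sequence into a local strategy, and compactness makes the strategy's radius and length uniform. Section 2.6 runs these strategies simultaneously.

### 2.1 Notation

Fix the number $q$ of colors. Through Section 2.5, $G$ is finite or countable, all degrees are less than $q$, and $e=xy$ is an edge. In (1.2) we take the supremum over finite sets. A *coloring* is a proper edge coloring of $G-e$ with colors $1,\dots,q$.

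Let $M(v)$ be the set of colors missing at $v$, and let $M(X)=\bigcup_{v\in X}M(v)$. Every node misses a color, and $x$ and $y$ each miss at least two. A set $X$ is *elementary* if no color is missing at two of its nodes. Then $|X|\le q$, and each color of $M(X)$ is missing at a unique node of $X$, its *holder*.

A *$(c,d)$-chain* is a component of the spanning subgraph formed by the edges colored $c$ or $d$. A chain that is not a cycle is a *$(c,d)$-path*. A path has two *ends*, each of which is at infinity or at a node missing $c$ or $d$. A path consisting of one node has both ends there. A *shift* swaps $c$ and $d$ on an arbitrary set of $(c,d)$-chains.

**Proposition 2.1. (Recoloring)** *If $\Gamma\le q$, then finitely many shifts transform any coloring into one with $M(x)\cap M(y)\ne\emptyset$.*

Until the end of Section 2.4, suppose that this fails for some coloring. Let $\mathcal K$ be the set of colorings reachable from it, and fix two colors $\alpha,\alpha'$ that it misses at $x$. They will be missing at $x$ in all colorings we consider.

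### 2.2 Hulls

**Definition 2.1. (Gaps and Hulls)** *Let $Y$ be a finite node set. A* $c$-gap *of $Y$ is a node of $Y$ not covered by an edge of color $c$ inside $Y$. Color $c$ is* complete *in $Y$ if it has exactly one gap. The set $Y$ is* closed *if all colors of $M(Y)$ are complete.*

*For $x\in P\subseteq Y$, we call $Y$ a* $P$-hull *if $\alpha$ is complete in $Y$ and all gaps of incomplete colors lie in $P$.*

The number of $c$-gaps has the parity of $|Y|$, so hulls are odd. If a color of $M(Y)$ is complete, no edge of that color leaves $Y$. A $P$-hull $Y$ is also a $P'$-hull for $P\subseteq P'\subseteq Y$.

The gaps of $c$ and $d$ are the ends of the $(c,d)$-paths of the induced graph $G[Y]$. Hence, if $c$ and $d$ are both complete, every $(c,d)$-shift leaves them complete.

**Lemma 2.1.**

*a) If a $P$-hull exists, then there is a largest one, containing all others. A color that is complete in some $P$-hull is complete in the largest one, and more generally in its union with any other $P$-hull, which is again a $P$-hull.*

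*b) A shift on chains disjoint from $P$ preserves every $P$-hull. It also preserves the gaps of every color that has a gap in $P$.*

*Proof.* a) Let $Y,Y'$ be $P$-hulls. The only $\alp$-gap of $Y\cup Y'$ is $x$, so the union is odd. Each $c$-gap of the union is a $c$-gap of $Y$, or a $c$-gap of $Y'$ outside $P$. There is at most one of the second kind. If $c$ is complete in $Y$, the union therefore has at most two $c$-gaps, and by parity exactly one. The same holds with $Y$ and $Y'$ exchanged. If $c$ is incomplete in both sets, all its gaps lie in $P$.

Finally, nodes of $Y\setminus P$ miss only complete colors, so $|Y\setminus P|\le q$. Thus a largest hull exists.

b) The shift swaps some chains of $G[Y]$. Swapping a cycle changes no gaps. A swapped path has both ends outside $P$, so its ends are the gaps of two complete colors. The shift just exchanges these two gaps. ∎

Let $\beta\in M(Y)$ be complete. A *$(\beta,\delta)$-tail* of $Y$ at $a\in Y$ is a part of a $(\beta,\delta)$-path that leaves $Y$ at $a$, never returns, and continues to an end of the path. Its first edge has color $\delta$, so different tails start at different nodes.

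**Lemma 2.2. (Tail Move)** *Let $x,a\in Y$ be distinct, let $\alpha$ and $\gamma\in M(a)$ be complete in $Y$, and suppose there is an $(\alpha,\delta)$-tail at $a$. An $(\alpha,\gamma)$-shift followed by a $(\gamma,\delta)$-shift, both on chains disjoint from $Y-a$, makes $a$ miss $\delta$ instead of $\gamma$. No edge inside $Y$ changes. Every $(\alpha,\delta)$-tail becomes a final part of a $(\gamma,\delta)$-path.*

*Proof.* No edge colored $\alpha$ or $\gamma$ leaves $Y$, so we may swap these colors everywhere outside $Y$. The tail at $a$ is now an entire $(\gamma,\delta)$-path. Shift it. ∎

### 2.3 Frames and Trees

A frame records a set $B$ that has already been grown, together with the shifts that remain safe.

**Definition 2.2. (Frame)** *A* frame *consists of the following data.*

- *An odd set $B\ni x$, its* base, *and a nonempty class $\mathcal C\subseteq\mathcal K$. The colorings in $\mathcal C$ agree on $M(v)$ for all $v\in B$, and $B$ is elementary.*
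- *A set $D$ of* guarded *colors, disjoint from $M(B)$. Each has two* guards *in $M(B)\setminus\{\alpha,\alpha'\}$, and all $2|D|$ guards are distinct.*
- *Possibly an* entry edge *$f$ from $B$ to a node $w\notin B$.*

*We require that $|M(B)|\ge2|D|+3$, or else that $B=\{x\}$, $D=\emptyset$ and $f=e$.*

*Colors outside $D$ are* plain. *A pair of colors is* permitted *if both are plain, or if one is a guard of the other. Every coloring in $\mathcal C$ must satisfy the following.*

*(F1) The holders of any two colors $c,d\in M(B)$ are the ends of one $(c,d)$-path. For $c\in\{\alpha,\alpha'\}$ and any $d\ne c$, only one $(c,d)$-path meets $B$.*

*(F2) Every shift on chains disjoint from $B$ gives a coloring in $\mathcal C$.*

*(F3) At least one of two statements holds:*

- *(a) shifting any single path with a permitted pair of colors and no end in $B$ gives a coloring in $\mathcal C$;*
- *(b) there is a closed $B$-hull, which contains $w$ if there is an entry edge.*

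*(F4) If there is an entry edge, then $\alpha\notin M(w)$.*

**Definition 2.3. (Tree)** *A color is* available *in $X\supseteq B$ if it belongs to $M(X)$ and is not a guard of a color outside $M(X)$.*

*A* tree *for a coloring in $\mathcal C$ is a sequence $e_1,y_1,\dots,e_n,y_n$ with the following properties, where $T_i=B\cup\{y_1,\dots,y_i\}$. The edge $e_i$ joins $y_i\notin T_{i-1}$ to a node of $T_{i-1}$. Either $e_i=f$, or the color of $e_i$ is available in $T_{i-1}$.*

We also denote a tree by its node set $T_n$.

**Lemma 2.3.** *Every tree is elementary.*

*Proof.* For a tree, let $p\ge1$ be least such that $e_{i+1}$ joins $y_i$ and $y_{i+1}$ for all $p\le i<n$. Choose a counterexample, over all colorings in $\mathcal C$, with $(p,n)$ lexicographically least. Then $T_{n-1}$ is elementary, and $y_n$ misses a color $c\in M(T_{n-1})$.

A hull as in (F3b) is elementary and contains every tree. So (F3a) holds in every coloring that has a counterexample.

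Suppose first that $n=1$. If $c\ne\alpha$, the $(c,\alpha)$-path from $y_1$ avoids $B$ by (F1), and we shift it. Now $y_1$ misses $\alpha$. By (F4), $e_1\ne f$, so $e_1$ has a color $\beta\in M(B)$. The $(\alpha,\beta)$-path from $y_1$ meets $B$, contrary to (F1). Hence $n\ge2$.

*Ranks.* The *rank* of a color in $M(T_{n-1})$ is the least $i<n$ such that it is available in $T_i$, or $n$ if there is no such $i$. Say that $T_j$ *uses* the colors of the edges $e_i\neq f$ with $i\le j$. A color of rank $r$ is not used by $T_r$. We have:

> (2.1) For $2\le j\le n$, at least two plain colors of rank at most $j-2$ are not used by $T_{j-1}$. At least one of them is not used by $T_j$.

Indeed, each $y_i$ with $i<n$ supplies a plain color of rank $i$, either a missing color or one of its guards. There are three plain colors of rank 0, unless $B=\{x\}$. In that case there are at least two, and necessarily $e_1=f$.

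*The move $c\to d$.* Suppose that $y_n$ misses $c$ and that $\{c,d\}\subseteq M(T_{n-1})$ is permitted. Suppose also that $T_r$ uses neither color, where $r$ is the larger of their ranks.

We claim that their holders in $T_{n-1}$ are the ends of one $(c,d)$-path. This is clear if the holders coincide, and follows from (F1) if both lie in $B$. Otherwise let $y_j$ be the later holder, so $j\le r$. If its path did not end at the other holder, shifting it would stay in $\mathcal C$ by (F3a) and make $T_j$ a smaller counterexample.

Thus the $(c,d)$-path from $y_n$ has no end in $T_{n-1}$. Shift it. This preserves the tree and all ranks, and now $y_n$ misses $d$. We again have a minimal counterexample.

*Step 1.* If $c$ is guarded, move to one of its guards. If $c$ has rank $n$, use (2.1) to move to a plain color of smaller rank not used by $T_n$. We may now assume that $c$ is plain and has rank less than $n$.

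*Step 2.* Suppose that $c$ has rank less than $p$. We arrange that $c$ is plain, has rank at most $\max\{0,p-2\}$, and is not used by $T_p$.

If $p=1$ and $T_1$ uses $c$, move to a color of $\{\alpha,\alpha'\}\setminus\{c\}$. By (F1) the shifted path avoids $B$, so $e_1$ keeps its color.

Let $p\ge2$. If $c$ has rank $p-1$, first use (2.1) to move to a plain color of rank at most $p-2$. If $T_p$ uses the resulting color $c$, choose a plain color $d$ of rank at most $p-2$ not used by $T_p$. Let $Q$ be the $(c,d)$-path from $y_n$.

Suppose that $Q$ meets $T_{p-1}$, first at $z$. Append the part of $Q$ from $z$ to $y_n$ to $T_{p-1}$ if $z=y_{p-1}$, and to $T_{p-2}$ otherwise. This gives a counterexample with smaller $p$.

So $Q$ avoids $T_{p-1}$. It has no end in the elementary set $T_{n-1}$. Shifting it preserves the tree and the colors of $e_1,\dots,e_p$, and we replace $c$ by $d$.

*Step 3: the case $p<n$.* By Steps 1 and 2, there is an $i$ with $p\le i<n$ such that $c$ is plain, has rank at most $i$, and is not used by $T_i$. Take $\theta\in M(y_i)$ and move to $\theta$, passing through one of its guards if $\theta$ is guarded.

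Suppose $i<n-1$. The edge $e_{i+1}$ is incident to $y_i$, so it does not have color $\theta$. If $\theta$ is guarded, move on to a guard that is not the color of $e_{i+1}$. In either case we have the same situation for $i+1$.

Eventually $y_{n-1}$ and $y_n$ miss a common color. Give this color to $e_n$; this shifts a one-edge chain outside $B$. The old color of $e_n$ is now missing both at $y_{n-1}$ and in $T_{n-2}$. So $T_{n-1}$ is a smaller counterexample.

*Step 4: the case $p=n$.* Now $e_n$ joins $y_n$ to $T_{n-2}$. By Step 2, $c$ has rank at most $n-2$ and is not used by $T_n$. If $e_n=f$, or if its color $\beta$ has rank at most $n-2$, deleting $y_{n-1}$ gives a smaller counterexample. So let $\beta$ have rank $n-1$.

If $\beta$ is guarded, with guards $\pi,\pi'$, perform $c\to\pi\to\beta\to\pi'\to c$. The only tree edge affected is $e_n$, which receives $\pi$. We may therefore assume that $\beta$ is plain.

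By (2.1), choose a plain color $d\ne c$ of rank at most $n-2$ not used by $T_{n-1}$. After $c\to\beta\to d$, the edge $e_n$ has color $c$ and $y_n$ misses $d$. Deleting $y_{n-1}$ again gives a smaller counterexample. ∎

Consequently every tree extends to a finite maximal tree $S$. Every color available in $S$ is complete in $S$. In particular, $S$ is an $S$-hull. All colors missing at nodes of $S\setminus B$ are available.

**Lemma 2.4.** *Let $S$ be a maximal tree, let $\beta$ be available in $S$, and let $\delta\neq\beta$. Then only one $(\beta,\delta)$-path meets $S$.*

*Proof.* If $\delta$ is also available, neither color leaves $S$, and the only path joins their holders. Otherwise suppose that two paths meet $S$. Each of their four ends that is not a holder in $S$ gives a tail. Swapping $\alpha$ and $\beta$ outside $S$ if necessary, we obtain $(\alpha,\delta)$-tails.

Suppose $\delta\in M(S)$. Then $\delta$ is a guard, so $\delta\in M(B)$. There is a tail, and by (F1) it starts at a node $a\notin B$. A tail move stays in $\mathcal C$ by (F2). It makes $\delta$ missing twice in the initial part of $S$ up to $a$, contrary to Lemma 2.3.

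So $\delta\notin M(S)$, and there are three $(\alpha,\delta)$-tails. Among all colorings in $\mathcal C$, maximal trees $S$, colors $\delta\notin M(S)$ and triples of such tails, maximize the index of the last starting node $a$. By (F1), at most one tail starts in $B$, so $a=y_i$ for some $i\ge1$.

Make a tail move at $a$, using some $\gamma\in M(a)$. Extend $T_i$ to a maximal tree $S'$ for the new coloring. The $(\gamma,\delta)$-paths meeting $S'$ have at least four ends: $a$ and the far ends of the three old tails. The color $\delta$ is available in $S'$, so the first sentence of the proof shows that $\gamma$ is not. Since $\gamma$ is not a guard, $\gamma\notin M(S')$.

The three far ends are therefore outside $S'$, and each old tail contains a $(\delta,\gamma)$-tail of $S'$. The two old tails not starting at $a$ still begin with a $\delta$-edge, which now lies inside $S'$. The tails they contain thus start at nodes of $S'\setminus T_i$. Swapping $\alpha$ and $\delta$ outside $S'$ gives a contradiction to the choice of $i$. ∎

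### 2.4 Growing Frames

Let $S\ne B$ be a maximal tree for some coloring in $\mathcal C$. Let $A$ be the set of colors available in $S$, and put $D_S=D\setminus M(S)$. Then $M(S)\setminus A$ consists of the guards of $D_S$.

Since $B$ and $S$ are odd, $|M(S)|\ge2|D|+5$. For $B=\{x\}$ this uses $y\in S$. Hence $|A|\ge5$.

Let $\mathcal C_S$ consist of the colorings in $\mathcal C$ for which the same sequence is a maximal tree, with the same missing colors at each node.

**Lemma 2.5. (Larger Frames)** *Each of the following gives a frame with base $S$. Guards are inherited unless stated otherwise.*

*a) Take the class $\mathcal C_S$, the guarded colors $D_S$, and no entry edge. Replace any one guard by a color of $A\setminus\{\alpha,\alpha'\}$.*

*b) Let $f'=aw'$ leave $S$ at $a\notin B$, and let $\delta\notin M(S)$. Let $\mathcal C'$ consist of the colorings in $\mathcal C_S$ in which $f'$ has color $\delta$ and no $S$-hull has $a$ as its only $\delta$-gap. Assume that $\mathcal C'\ne\emptyset$ and that*

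> *$(*)$ in every coloring in $\mathcal C'$ in which $f'$ begins an $(\alpha,\delta)$-tail of $S$, some closed $S$-hull contains $w'$.*

*Take the class $\mathcal C'$, the guarded colors $D_S\cup\{\delta\}$, and the entry edge $f'$. Give $\delta$ two guards from $A\setminus\{\alpha,\alpha'\}$.*

*Proof.* The bound on $|M(S)|$ was shown above. Condition (F1) follows from Lemma 2.4 if one of the two colors is in $A$. Otherwise both colors are in $M(B)$, and it is inherited. Condition (F2) is inherited, using Lemma 2.1b for $\mathcal C'$.

For (F4) in b), if $w'$ missed $\alpha$, then $f'$ alone would be a tail. By $(*)$, a hull would contain both $x$ and $w'$, which is impossible.

For (F3), fix a coloring in the new class. Suppose first that the old frame satisfies (F3b), with hull $Y$. Then $Y$ contains $S$ and is a closed $S$-hull. In b), it also contains $w'$: otherwise $a$ would be a $\delta$-gap outside $B$, and hence the only one. So the new frame satisfies (F3b). In b), it also does so by $(*)$ if $f'$ begins an $(\alpha,\delta)$-tail of $S$.

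In the remaining case, the old frame satisfies (F3a), and in b) the edge $f'$ begins no such tail. We prove (F3a) for the new frame. Let $Q$ be a path with no end in $S$ whose colors are permitted in the new frame.

If one of its colors is in $A$, then $Q$ avoids $S$ by Lemma 2.4, and (F2) applies.

Otherwise the pair was already permitted in the old frame, because $A$ contains $D\setminus D_S$ and all new guards. Shifting $Q$ therefore stays in $\mathcal C$. It changes no missing colors in $S$ and no color class in $A$, so it stays in $\mathcal C_S$. This proves a).

In b), the pair contains neither $\alpha$ nor $\delta$, since $\alpha$ and the guards of $\delta$ are in $A$. So $f'$ keeps its color and still begins no tail. If an $S$-hull had $a$ as its only $\delta$-gap, then $f'$ would be the only edge colored $\alpha$ or $\delta$ leaving that hull, and would begin a tail. Hence the new coloring is in $\mathcal C'$. ∎

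**Proposition 2.2.** *For every frame, every coloring in its class, and every maximal tree $S$, the largest $S$-hull is a $B$-hull.*

*Proof.* We use downward induction on $|B|\le q$. The statement is trivial for $S=B$, so consider only trees $S\ne B$.

*Claim 1. For every coloring in $\mathcal C$ and every such $S$, the largest $S$-hull $Y$ is closed.*

Colors available in $S$ are complete in $Y$ by Lemma 2.1a. Colors missing in $Y\setminus S$ are complete by definition. Any other color $\pi\in M(Y)$ is a guard of a color in $D_S$.

Replace $\pi$ as in Lemma 2.5a, and take a maximal tree $S'$ in the new frame. There $\pi$ is available, so it is complete in the largest $S'$-hull. By induction that set is an $S$-hull. Hence $\pi$ is complete in $Y$, proving the claim.

Now suppose that the proposition fails for this frame. Over all colorings in $\mathcal C$ and all maximal trees $S$, let $i\ge1$ be the largest index for which $y_i$ is a gap of an incomplete color in the largest $S$-hull. Then for every maximal tree with at least $i$ added nodes, its largest hull is a $T_i$-hull.

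*Claim 2. Take any coloring in $\mathcal C$ and any maximal tree $S$ with at least $i$ added nodes. If $\delta$ is incomplete in the largest $S$-hull $Y$, then $Y$ has no $(\alpha,\delta)$-tail at $y_i$.*

Otherwise make a tail move at $y_i$, using $\gamma\in M(y_i)$. The new coloring is in $\mathcal C$. In it, $Y$ is still a $T_i$-hull in which $\gamma$ is complete.

Extend $T_i$ to a maximal tree $S'$ for the new coloring. Its largest hull $Y'$ is a $T_i$-hull by the choice of $i$. The color $\delta$ is now missing at $y_i$, so it is complete in $Y'$. By Lemma 2.1a, $Y\cup Y'$ is a $T_i$-hull in which $\alpha,\gamma,\delta$ are all complete.

Undo the tail move. This uses only shifts among these three colors, so they remain complete. Thus, in the original coloring, $Y\cup Y'$ is an $S$-hull in which $\delta$ is complete. This contradicts Lemma 2.1a and proves the claim.

Finally, take a coloring and a tree $S$ attaining $i$. Let $Y$ be the largest $S$-hull, and let $\delta$ be an incomplete color with gap $a=y_i$. By Claim 1, $\delta\notin M(Y)$. So an edge $f'=aw'$ of color $\delta$ leaves $Y$. Define $\mathcal C'$ as in Lemma 2.5b. It contains our coloring by Lemma 2.1a.

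To verify $(*)$, take a coloring in $\mathcal C'$ in which $f'$ begins a tail of $S$. Its largest $S$-hull $Z$ is closed by Claim 1. Suppose $w'\notin Z$. Then $a$ is a $\delta$-gap of $Z$ but not the only one, so all $\delta$-gaps lie in $S$. The tail could re-enter $Z$ only at such a gap. Hence it is also a tail of $Z$, contrary to Claim 2.

So Lemma 2.5b gives a frame with base $S$. Its maximal trees contain $w'$. By induction, some $S$-hull for our coloring contains $w'$. This contradicts $w'\notin Y$. ∎

*Proof of Proposition 2.1.* Take $B=\{x\}$, $D=\emptyset$ and $f=e$. Let $\mathcal C$ consist of the colorings in $\mathcal K$ with the initial set $M(x)$. Conditions (F1), (F2) and (F3a) are immediate, and (F4) holds by our assumption on $\mathcal K$.

Proposition 2.2 gives an $\{x\}$-hull $Y$ containing $y$. Every color is complete in $Y$. Counting $e$ as well, we get $|E(Y)|=q(|Y|-1)/2+1$, contrary to $\Gamma\le q$. ∎

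### 2.5 Local Strategies

Let $N_R$ be the set of nodes within distance $R$ of $\{x,y\}$. The *$R$-view* consists of all edges incident to $N_R$, with their colors and with $e$ marked. For fixed $q$ and $R$ there are finitely many views up to isomorphism.

Consider a game on a finite graph, in which the player initially knows only the $R$-view. A round proceeds as follows.

1. The player names two colors and is told which nodes of $N_R$ lie on a common chain in these colors.
2. She selects some of the chains that meet $N_R$.
3. The selected chains are shifted. An adversary may also shift any chains disjoint from $N_R$.

The player always knows the current colors in the view. She wins when $x$ and $y$ miss a common color.

**Lemma 2.6. (Cutting a Chain)** *Let $\emptyset\ne Z\subseteq N_R$ and $L=q(6q^2)^q|Z|$. Consider $L$ consecutive nodes of a $(c,d)$-chain, all in $N_R\setminus Z$ and all incident to both colors. Within $q$ rounds, the player can give an edge between two of them a third color. No edge incident to $Z$ changes, and no other edge of the view gains or loses color $c$ or $d$.*

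*Proof.* A *segment* is a subpath on these nodes, with at least one edge, whose endpoints miss a common color. This color is neither $c$ nor $d$. Any $q$ consecutive nodes contain a segment. So we start with $L/q$ node-disjoint segments of length less than $q$.

If there is a segment of length one, the player recolors its edge by shifting a one-edge chain, and is done.

Otherwise suppose we have $h\ge4q^2|Z|$ disjoint segments. Label each by a color $\theta$ missing at both endpoints and a color $\theta'\ne\theta$ missing at its second node. Keep at least $h/q^2$ segments with the same label, and name these two colors.

Associate with each segment the $(\theta,\theta')$-path starting at its second node. At most $2|Z|$ segments have a path meeting $Z$; discard them. Each remaining path ends in at most one other segment. A digraph of outdegree at most one is 3-colorable. So we can keep a third of the segments such that none of their paths ends in another kept segment.

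Shift these paths. In each kept segment, the second node now misses $\theta$, and at least one endpoint still does. So each contains a shorter segment, and at least $h/(6q^2)$ segments remain. After at most $q-2$ such rounds there is a segment of length one. ∎

**Proposition 2.3.** *For every $q$ there is an $R$ such that the player wins within $R$ rounds on every finite graph with $\Delta<q$ and $\Gamma\le q$. Her strategy depends only on the initial $R$-view and on the answers she receives.*

*Proof.* Consider the views occurring in such graphs. Call an $R$-view *good* if one strategy wins within $R$ rounds in all these graphs that have this view. A view is good if it restricts to a good view of smaller radius.

Suppose there are bad views of every radius. By König's infinity lemma there is a nested sequence of bad views, one of each radius. Its union is a finite or countable colored graph with $\Delta<q$ and $\Gamma\le q$. Proposition 2.1 gives colorings $\tau_0,\dots,\tau_t$ of this graph, each obtained from the previous one by a shift, such that $x$ and $y$ miss a common color in $\tau_t$.

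Put $r_t=0$ and $r_{i-1}=r_i+L_i$, where $L_i=q(6q^2)^q|N_{r_i}|$. Play on any finite graph whose $R$-view is that of $\tau_0$, with $R\ge r_0$. We show by induction on $i$ that the player can make the actual $r_i$-view agree with $\tau_i$.

Suppose this holds for $i-1$. Let $c,d$ be the colors of the $i$th shift, and put $Z=N_{r_i}$. For each edge colored $c$ or $d$ leaving $Z$, follow its chain. If it visits $L_i+1$ nodes without returning to $Z$, apply Lemma 2.6 to the first $L_i$ of them.

Afterwards, every actual $(c,d)$-chain meeting $Z$ lies in $N_{r_{i-1}}$. In the view, edges have only been removed from these two color classes. So each such chain is contained in a chain of $\tau_{i-1}$. The player selects it exactly when that chain is shifted to obtain $\tau_i$. All edges incident to $Z$ now agree with $\tau_i$.

The total number of rounds does not depend on $R$. Hence the $R$-view of $\tau_0$ is good for large $R$, a contradiction. ∎

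### 2.6 The Algorithm

**Theorem 2.1. (Bounded Degree)** *For every constant degree bound there is a deterministic algorithm that colors multigraphs obeying this bound with at most $\max\{\Delta+1,\lceil\Gamma\rceil\}$ colors in time $\mathcal O(|V|\log|V|)$.*

*Proof.* Suppose first that $q=\max\{\Delta+1,\lceil\Gamma\rceil\}$ is known. It is bounded, since $\Gamma\le3\Delta/2$. Take $R$ from Proposition 2.3, and let $b$ be a constant bound on $|N_R|$. The strategies form a table of constant size.

Start with all edges uncolored and proceed in phases. In a phase, each uncolored edge $e$ is a player on the graph consisting of $e$ and all colored edges. All players start active, and the phase has $R$ rounds. A player who has won names any two colors and selects nothing.

In each round, keep only the players who name the most popular pair of colors, and compute all chains in this pair. Each player specifies, for at most $b$ chains, whether they should be shifted. Independent fair choices for the chains would satisfy each player with probability at least $2^{-b}$. The method of conditional expectations therefore finds, in linear time, choices that satisfy at least a $2^{-b}$ fraction of the players. Perform this shift and keep only the satisfied players.

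At least a $(q^22^b)^{-R}$ fraction of the players survives. Each survivor has followed her strategy in a legal play, so the endpoints of her edge miss a common color. Color a maximal matching of these edges. It contains at least a $1/(2q)$ fraction of them.

Thus a phase takes time $\mathcal O(|V|)$ and colors a constant fraction of the uncolored edges. So $\mathcal O(\log|V|)$ phases suffice.

If $q$ is unknown, try $q=\Delta+1,\Delta+2,\dots$. Abandon an attempt when a table lookup fails or the guaranteed number of phases is exceeded. ∎

## 3 An Algorithm for Arbitrary Degree

We first contract the dense odd sets, all of which are small. The remaining graph has enough spare colors to be split into parts of bounded degree.

The input is a list of adjacent pairs with their multiplicities, and there are no isolated nodes. As in [16], we represent sets of colors by intervals. Arithmetic on $\mathcal O(\log(\mu|V|))$-bit numbers has unit cost.

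**Lemma 3.1. (Few Nodes)** *Given a multigraph with a bounded number of nodes and an integer $q\ge\max\{\Delta+1,\Gamma\}$, a $q$-coloring can be found with $\mathcal O(1)$ operations.*

*Proof.* By Edmonds' matching polytope theorem [8], the inequality $\max\{\Delta,\Gamma\}\le q$ lets us write the multiplicity vector as a combination of matchings $F$ with weights $w_F\ge0$ summing to $q$. The empty matching is allowed. This linear system has constant size, so we can solve it by enumerating bases.

Use each $F$ as a color class $\max\{\lfloor w_F\rfloor-1,0\}$ times. The remaining weights sum to an integer $q'=\mathcal O(1)$, so the remaining graph has $\Gamma\le q'$.

The matchings missing a given node originally had total weight at least 1. Each weight is unchanged or remains at least 1, so this is still true. The remaining graph therefore has $\Delta\le q'-1$. Apply Theorem 2.1. ∎

**Lemma 3.2. (Splitting)** *For every constant $0<\eta\le1$ there is a constant $X_0$ with the following property. Given $X\ge\max\{X_0,\Delta,\Gamma\}$, a coloring with at most $(1+\eta)X$ colors can be found in time $\mathcal O(|E|\log(X|V|))$.*

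*Proof.* Put $s=\lceil2/\eta\rceil+1$ and $X_0=2(s+1)/\eta$.

To halve a graph, distribute parallel edges evenly in pairs. Split the remaining simple graph alternately along an Euler partition [9]. This takes linear time. Each multiplicity $m$ becomes at most $\lceil m/2\rceil$, and each degree $d$ at most $d/2+1$.

Repeat until there are $t$ parts with $X_0\le X':=X/t<2X_0$. Each part has degrees at most $X'+2$, and each multiplicity $m$ has become at most $m/t+1$.

In a part, the ratio in (1.2) is at most $X'+s$ for odd sets with at most $s$ nodes. For larger sets it is at most $(X'+2)(1+1/s)\le(1+\eta/2)X'+3$. Both values, and $X'+3$, are at most $\lfloor(1+\eta)X'\rfloor$. Color the parts by Theorem 2.1, with disjoint palettes. ∎

Now fix $0<\epsilon\le1$, and let $\Delta$ always denote the maximum degree of the input. Put

$$\lambda=\epsilon\Delta/2,\qquad \rho=\Delta+\lambda,\qquad s=\lceil1+2/\epsilon\rceil.$$

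For a graph $H$ with degrees at most $\Delta$, let $\partial S$ be the set of edges leaving $S$, and define

$$g(S)=\rho|S|-2|E(S)|=|\partial S|+\sum_{v\in S}(\rho-\deg v)\ \ge\ \lambda|S|.$$

An odd set $S$ is *dense* if $g(S)<\rho$. Dense sets have between 3 and $s$ nodes. If there are none, then $\Gamma(H)\le\rho$.

Let $H/S$ be obtained by contracting $S$ to one node and deleting loops. The *piece* $H_S$ consists of $H[S]$ and a new node $z$ that replaces the outer ends of all edges in $\partial S$.

**Lemma 3.3. (Contraction)** *Let $k\ge\max\{\rho,\Gamma(H)\}$, and let $S$ be a dense set minimizing $g$. Then both $H/S$ and $H_S$ have degrees at most $\Delta$ and satisfy $\Gamma\le k$.*

*Proof.* The new nodes have degree $|\partial S|<\rho-3\lambda<\Delta$.

Put $h(W)=k|W|-2|E(W)|$. We need $h\ge k$ for odd sets containing a new node.

In $H/S$, such a set comes from an odd set $W\supseteq S$ of $H$. Its value is

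$$k+h(W)-h(S)=k+g(W)-g(S)+(k-\rho)|W\setminus S|\ge k.$$

In $H_S$, such a set is $(S\setminus U)\cup\{z\}$ for an odd set $U\subseteq S$. Counting degrees gives its value as

$$k+\sum_{v\in S\setminus U}(k-\deg v)+|\partial U|-|\partial S|.$$

This is at least $k$, since $g(U)\ge g(S)$ implies $|\partial U|\ge|\partial S|$. ∎

**Theorem 3.1. (Approximation Scheme)** *For every constant $\epsilon>0$ there is a deterministic algorithm that colors any multigraph with at most*

$$k=\max\{\lfloor(1+\epsilon)\Delta\rfloor+1,\ \lceil\Gamma\rceil\}$$

*colors, using $\mathcal O(N\log|V|)$ operations, where $N=\min\{|E|,|V|^2\}$.*

*Proof.* We may assume $\epsilon\le1$. Put $n=|V|$ and $\eta=\epsilon/8$, and take $X_0$ from Lemma 3.2. If $\Delta<X_0$, apply Theorem 2.1. Otherwise proceed in three steps.

*Contracting.* Repeatedly contract a dense set minimizing $g$, and store its piece. By Lemma 3.3, all graphs obtained have degrees at most $\Delta$ and $\Gamma\le k$.

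Contracting a dense set increases $g$ on the sets containing it. So a dense set of a contracted graph expands to a dense set of the input. In particular, every node represents at most $s$ input nodes.

To find a minimizer $S$, split it in any way into an odd set $U$ and a nonempty even set $W$. Since $g(S)\le g(U)$ and $g(W)\ge2\lambda$, at least $\lambda$ edges join $U$ and $W$. Hence $S$ is connected through pairs of multiplicity at least $\lambda/s^2$.

These pairs form a graph of constant degree. Each node thus lies in $\mathcal O(1)$ candidate sets, namely the connected odd sets with at most $s$ nodes. Keep the candidates in a priority queue ordered by $g$. A contraction changes $\mathcal O(1)$ candidates, and each input pair takes part in $\mathcal O(1)$ merges of adjacency lists. With balanced search trees, this step takes $\mathcal O(N\log n)$ operations.

*Coloring the remainder.* The final graph $H$ has $\Gamma(H)\le\rho$. Put

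$$Q=\max\{1,\lfloor\eta\Delta/(n+X_0)\rfloor\},\qquad X=(\rho+\eta\Delta)/Q.$$

Obtain $H'$ by dividing all multiplicities by $Q$ and rounding up. If $Q>1$, the rounding adds at most $n\le\eta\Delta/Q$ to each degree and to $\Gamma$. So $X\ge\max\{X_0,\Delta(H'),\Gamma(H')\}$. Also $X=\mathcal O(n)$, so $H'$ has $\mathcal O(N)$ edges.

Color $H'$ by Lemma 3.2, replace each color by an interval of $Q$ colors, and discard surplus edges. This colors $H$ with at most

$$Q(1+\eta)X=(1+\epsilon/8)(1+5\epsilon/8)\Delta\le(1+\epsilon)\Delta$$

colors. Distributing the intervals among the input pairs leaves $\mathcal O(N)$ intervals.

*Expanding.* Let $q\le k$ be the maximum of $\lfloor(1+\epsilon)\Delta\rfloor+1$ and the values $\lceil\Gamma(H_S)\rceil$ over all pieces. Color each piece with $q$ colors by Lemma 3.1.

Undo the contractions in reverse order. The edges of $\partial S$ have distinct colors both in the contracted graph and in the piece. So we can permute the colors of the piece to make the two colorings agree.

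It suffices to map, for each $a\in S$, the colors on $az$ onto the colors already given to the edges from $a$ to the outside of $S$. We map the remaining colors to each other, and use order-preserving maps throughout. Each node of $H$ undergoes at most $s$ expansions. Each expansion increases the number of intervals on the edges it represents or touches by at most a constant factor, plus a constant. This step therefore also takes $\mathcal O(N\log n)$ operations. ∎

By (1.1) and (1.2), $k\le(1+\epsilon)\chi'+1$, and the coloring is optimal whenever $\chi'>(1+\epsilon)\Delta$. If some smaller additive constant were achievable in polynomial time for every $\epsilon$, we could decide 3-edge-colorability of cubic graphs, which is NP-complete [11].

## 4 Conclusion

For constant $\epsilon$, the best possible additive term is compatible with deterministic near-linear time. For bounded degree, so is the full Goldberg–Seymour bound.

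The main weakness is the constant in the running time. It comes from a compactness argument, and we make no claim of practicality. It would be interesting to obtain a polynomial dependence on $1/\epsilon$, or to remove the logarithmic factor. We also leave open whether the Goldberg–Seymour bound can be attained in near-linear time for unbounded degree.

## References

[1] S. Assadi, S. Behnezhad, S. Bhattacharya, M. Costa, S. Solomon, and T. Zhang. Vizing's theorem in near-linear time. *J. ACM*, 73(3), 2026.

[2] J. Asplund and J. McDonald. On a limit of the method of Tashkinov trees for edge-colouring. *Discrete Math.*, 339, 2016.

[3] G. Chen, Y. Hao, X. Yu, and W. Zang. A short proof of the Goldberg–Seymour conjecture. arXiv:2407.09403.

[4] G. Chen and G. Jing. Structural properties of edge-chromatic critical multigraphs. *J. Combin. Theory B*, 139, 2019.

[5] G. Chen, G. Jing, and W. Zang. Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs. arXiv:1901.10316.

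[6] G. Chen, X. Yu, and W. Zang. Approximating the chromatic index of multigraphs. *J. Comb. Optim.*, 21:219–246, 2011.

[7] A. Dhawan. Edge-coloring algorithms for bounded degree multigraphs. arXiv:2307.06579.

[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 69:125–130, 1965.

[9] H. N. Gabow. Using Euler partitions to edge color bipartite multigraphs. *Int. J. Comput. Inf. Sci.*, 5:345–355, 1976.

[10] H. N. Gabow, T. Nishizeki, O. Kariv, D. Leven, and O. Terada. Algorithms for edge-coloring graphs. Technical report, Tohoku University, 1985.

[11] I. Holyer. The NP-completeness of edge-coloring. *SIAM J. Comput.*, 10:718–720, 1981.

[12] G. Jing. On edge coloring of multigraphs. arXiv:2308.15588.

[13] H. A. Kierstead. On the chromatic index of multigraphs without large triangles. *J. Combin. Theory B*, 36:156–160, 1984.

[14] T. Nishizeki and K. Kashiwagi. On the 1.1 edge-coloring of multigraphs. *SIAM J. Discrete Math.*, 3:391–410, 1990.

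[15] M. Plantholt. A sublinear bound on the chromatic index of multigraphs. *Discrete Math.*, 202:201–213, 1999.

[16] P. Sanders and D. Steurer. An asymptotic approximation scheme for multigraph edge coloring. *SODA* 2005; *ACM Trans. Algorithms*, 4(2), 2008.

[17] D. Scheide. Graph edge colouring: Tashkinov trees and Goldberg's conjecture. *J. Combin. Theory B*, 100:68–96, 2010.

[18] M. Stiebitz, D. Scheide, B. Toft, and L. M. Favrholdt. *Graph Edge Coloring: Vizing's Theorem and Goldberg's Conjecture*. Wiley, 2012.

[19] V. A. Tashkinov. On an algorithm for the edge coloring of multigraphs (in Russian). *Diskretn. Anal. Issled. Oper.*, 7:72–85, 2000.
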